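# The cost of correcting Tree Backup: tabular case, lower bounds for linear methods and damped gradient correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tabular Tree Backup contracts by a factor $\gamma$ whatever the number of states, but it can diverge with linear features. We show that no linear method with prescribed coefficients removes the divergence and keeps the tabular speed when $\gamma>1/\sqrt2$. Let $\nu=\frac12+\log_2\gamma$, and consider two-action tabular problems with $n=2^\ell$ state-action pairs.

With exact expectations, a linear method that converges for all bounded orthonormal features and bounded importance ratios has worst-case tabular rate $O((1-\gamma)n^{-\nu}\log n)$. With independent samples, a linear recursion that is affine in each sample and keeps its relative error at most 2 on those problems needs $\Omega(n^{1+2\nu}/(1-\gamma)^2)$ samples to reach tabular error $1/4$. Tree Backup needs only $O(n\log n/(1-\gamma))$.

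For fixed $\gamma$ and $\lambda<1$, a damped Gradient Tree Backup matches the first bound up to the logarithm and the second up to a constant. The sample upper bounds assume that the TD errors vanish at the solution.

## 1 Tabular tree backup

### 1.1 Definition

Tree Backup, TB($\lambda$), evaluates a target policy $\pi$ from the data of a behavior policy $\mu$ [2]. Touati [1] shows that its tabular operator is a $\gamma$-contraction, notes that it can diverge with linear features, and repairs it by a saddle-point gradient correction (see also [3]). That paper finds the corrected algorithm slow, and proposes extra-gradient steps and regularization as remedies. We determine how much such remedies can achieve.

A *problem* consists of a finite MDP, policies $\pi,\mu$ and features $\phi(x,a)\in\mathbb R^n$, which form the rows of $\Phi$. A transition may end the episode, and the next state is then drawn from a restart distribution. The chain under $\mu$ is irreducible, with stationary distribution $d$ on pairs. We write $D=\operatorname{diag}(d)$ and $\|f\|_d^2=f^TDf$. Unmarked norms are Euclidean or spectral.

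Throughout, $1/\sqrt2<\gamma<1$ and $0\le\lambda\le1$. As in [1], the matrices $P^\pi$ and $P^{\mu\pi}$ have entries $p(x'|x,a)\pi(a'|x')$ and $p(x'|x,a)\pi(a'|x')\mu(a'|x')$. Here $p$ counts only transitions that do not end the episode.

A *sample* is a trajectory that starts from $d$ and follows $\mu$ for the rest of the episode. Put $\phi_j=\phi(x_j,a_j)$, $\pi_j=\pi(a_j|x_j)$ and $\bar\phi_{j+1}=\mathbb E_\pi\phi(x_{j+1},\cdot)$, with $\bar\phi_{j+1}=0$ at termination. Define

$$w_j=(\lambda\gamma)^j\prod_{i=1}^j\pi_i,\qquad \Delta_j=\gamma\bar\phi_{j+1}-\phi_j,\qquad \psi=\sum_j w_j\Delta_j,$$

$$\hat A=\phi_0\psi^T,\qquad \hat b=\phi_0\sum_jw_jr_j,\qquad \hat M=\phi_0\phi_0^T .$$

Their means are $A$, $b$ and $M=\Phi^TD\Phi$. By [1],

$$A=\Phi^TD(I-\lambda\gamma P^{\mu\pi})^{-1}(\gamma P^\pi-I)\Phi,\qquad b=\Phi^TD(I-\lambda\gamma P^{\mu\pi})^{-1}r .$$

A problem is *noiseless with solution* $\theta^*$ if $r_j=-\Delta_j^T\theta^*$ on every transition. Then $Q^\pi=\Phi\theta^*$ and $\hat b=-\hat A\theta^*$. Every $\theta^*$ arises from some choice of rewards.

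The **tabular class** $\mathcal T_n$, for $n=2^\ell\ge4$, consists of the noiseless problems with:

- two actions and $n$ state-action pairs;
- uniform $\mu$ and uniform $d$;
- one-hot features multiplied by $\sqrt n$, so that $M=I$;
- $\|\theta^*\|=1$.

All algorithms start at zero, so their initial error is 1. Our bounds involve

$$\sigma=(1-\gamma)(\gamma\sqrt2)^{-\ell}=(1-\gamma)n^{-\nu},\qquad \Lambda=\max\{1,(1-\gamma)\ell\}\le\log_2n .$$

We will use $\gamma^{-1/(1-\gamma)}\le4$. In particular, if the horizon $1/(1-\gamma)$ is at least $\log_2n$, then $\Lambda=1$ and $\sigma$ is within a factor 4 of $(1-\gamma)/\sqrt n$. Numerical constants are not optimized.

### 1.2 Convergence result

Our baseline is the contraction result of [1], together with its sampled form.

**Proposition 1.** *On $\mathcal T_n$, the iteration $\theta\leftarrow\theta+A\theta+b$ satisfies $\|\theta_k-\theta^*\|\le\sqrt n\,\gamma^k$. With independent samples, the iteration $\theta\leftarrow\theta+\frac1n(\hat A\theta+\hat b)$ satisfies $\mathbb E\|\theta_T-\theta^*\|^2\le n\,e^{-(1-\gamma^2)T/n}$.*

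*Proof.* Summing over the non-terminal transitions, set

$$\hat N=(\psi+\phi_0)/\sqrt n=\sum_j(\gamma w_j\bar\phi_{j+1}-w_{j+1}\phi_{j+1})/\sqrt n .$$

The $j$-th term is a non-negative vector of total mass $\gamma w_j-w_{j+1}$. So $\hat N$ is non-negative with mass at most $\gamma$. The rows of $I+A$ are conditional means of $\hat N$, which gives the first claim.

Let $\tilde\theta=\theta-\theta^*$. A sampled update replaces a uniformly chosen coordinate of $\tilde\theta$ by $\hat N^T\tilde\theta$, and $(\hat N^T\tilde\theta)^2\le\gamma\sum_i\hat N_i\tilde\theta_i^2$. Each update therefore multiplies $\max_i\mathbb E\tilde\theta_i^2$ by at most $1-(1-\gamma^2)/n$. ∎

### 1.3 Distance to singularity

The eigenvalues of a tabular matrix $A$ are at least $1-\gamma$ away from zero. Its worst-case distance to a singular matrix is nevertheless of order $\sigma$. Such gaps are familiar for non-normal matrices [11].

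**Lemma 2.** *If $M=I$ and $\mu$ is uniform over $m\ge2$ actions, then $\|A+I\|\le1+\sqrt m$. On $\mathcal T_n$ we also have $\|A^{-1}\|\le1/\beta$, where*

$$\beta=(\gamma\sqrt2-1)\sigma .$$

*Proof.* Jensen's inequality, $\pi\le m\mu$ and stationarity give $\|P^\pi\|_d\le\sqrt m$. Since $P^{\mu\pi}=P^\pi/m$,

$$\|A+I\|\le\big\|(1-\tfrac\lambda m)(I-\tfrac{\lambda\gamma}mP^\pi)^{-1}\gamma P^\pi\big\|_d\le\frac{(1-\lambda/m)\sqrt m}{1-\lambda/\sqrt m}\le1+\sqrt m .$$

On $\mathcal T_n$ we have $A^{-1}=-\sum_j(\gamma P^\pi)^j(I-\frac{\lambda\gamma}2P^\pi)$ and $\|(P^\pi)^j\|\le\min(2^{j/2},\sqrt n)$. Splitting the sum at $j=\ell$ gives

$$\|A^{-1}\|\le\Big(1+\frac1{\sqrt2}\Big)(\gamma\sqrt2)^\ell\Big(\frac1{\gamma\sqrt2-1}+\frac1{1-\gamma}\Big)=\frac{\gamma}{\sqrt2\,\beta}.\qquad∎$$

The lower bounds need a whole segment of tabular matrices that points at a nearby singular matrix.

**Lemma 3.** *There are a matrix $A_0$, unit vectors $u,v$ and numbers $0<t_1<t_*$ such that $A(t)=A_0+t\,uv^T$ satisfies:*

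1. *For each $t\in[0,t_1]$, $A(t)$ is the matrix of a problem in $\mathcal T_n$.*
2. *$A(t_*)$ is singular.*
3. *$t_*\le100\,\sigma$ and $t_*/t_1\le11\Lambda\gamma^{-\ell}$.*

*Proof.* We use a shift register. A state is a word of $\ell-1$ bits and an action appends one bit, so a pair is a word of $\ell$ bits. The target policy always appends 0. Let $o$ be the all-zero pair, and put $\delta=(1-\gamma)/\Lambda\le1/\ell$.

With probability $1-\delta$, the next state is the pair without its first bit. With probability $\delta$, the process jumps to a uniform state. A jump ends the episode, except that a jump from $o$ continues it with probability $s\in[0,1]$. Under uniform $\mu$, the distribution $d$ is uniform for every $s$.

Let $S$ be the transition matrix that drops the first bit and appends 0. Let $y$ be the uniform distribution on words ending in 0, and put $g=\gamma\delta e_o$. Then

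$$\gamma P^\pi=X_s:=\gamma(1-\delta)S+s\,gy^T .$$

With $c=\lambda/2$ and $R_s=(I-cX_s)^{-1}$, the matrix of the problem is

$$A_s=R_s(X_s-I)=(1-c)R_sX_s-I .$$

The identity $R_sX_s-R_0X_0=R_s(X_s-X_0)R_0$ and the Sherman–Morrison formula give

$$A_s=A_0+\frac{s}{1-cs\,y^TR_0g}\,E,\qquad E=(1-c)R_0\,gy^TR_0 .$$

Here $0\le c\,y^TR_0g\le\delta<1$, so the coefficient of $E$ takes every value in $[0,1]$. Writing $E=t_1uv^T$ proves (1). Since $\|X_0\|\le\sqrt2$,

$$t_1\le\frac{1-c}{(1-c\sqrt2)^2}\,\delta\sqrt{2/n}\le\frac{9\delta}{\sqrt n}.$$

By the matrix determinant lemma, $A_0+\tau E$ is singular exactly when

$$1/\tau=(1-c)\,y^TR_0(I-X_0)^{-1}g .$$

All factors are non-negative, and $R_0\ge I$ entrywise. Under $S$, a word ending in 0 is at $o$ from step $\ell-1$ onward. Using $(1-\delta)^{\ell-1}\ge1/e$ and $1-\gamma(1-\delta)\le2(1-\gamma)$, we get

$$\frac1\tau\ge\frac{\gamma\delta}2\cdot\frac{(\gamma(1-\delta))^{\ell-1}}{1-\gamma(1-\delta)}\ge\frac{\gamma^\ell}{4e\Lambda}.$$

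Setting $t_*=\tau t_1$ gives (2) and (3). Finally, $t_*>t_1$ because tabular matrices are nonsingular. ∎

## 2 Linear corrections with value function approximation

This section answers the following question:

*Can Tree Backup be made stable with linear features while keeping the tabular speed of Proposition 1?*

Particular gradient methods are known to be slow [6, 7]. The closest result is that of Sharifnassab and Sutton [8], who exhibit $n$-state problems whose squared Bellman error has condition number at least $\gamma^4n^2/(1-\gamma)^2$. That concerns descent on one loss. It leaves open preconditioning, and methods that mix in the uncorrected direction, such as TDC [4].

Lower bounds for general linear systems [9] show that some matrices of a given condition number are hard. Tabular matrices are easy, by Proposition 1. We show that stability on *other* problems forces a linear method to be slow on these easy ones.

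### 2.1 Definition

The class $\mathcal C_n$ consists of the noiseless two-action problems with $n$ features that satisfy:

- **Assumption 1**: $M=I$ and $\|\phi(x,a)\|^2\le400n$.
- **Assumption 2**: $\mu(a|x)\ge1/400$.
- **Assumption 3**: $A$ is nonsingular and $\|\theta^*\|=1$.

It contains $\mathcal T_n$. Since $M=I$ forces $\mathbb E\|\phi\|^2=n$, the feature bound is the smallest possible up to a constant.

A **linear method** outputs $\theta_k=W_k(A)\,b$, where each entry of $W_k$ is a real polynomial of degree less than $k$ in the entries of $A$. This covers every linear scheme that starts from $b$ and uses fewer than $k$ products with $A$ or $A^T$, with any memory and any coefficient matrices chosen in advance. It includes the expected updates of Tree Backup, Gradient Tree Backup and TDC, with momentum, extra-gradient steps, averaging, fixed preconditioners or scheduled regularization.

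A **linear recursion** reads independent samples and computes

$$z_k=F_k(\hat A_k,\hat M_k)\,z_{k-1}+H_k\hat b_k,\qquad z_0=0,\qquad\theta_k=U_kz_k .$$

Here $z_k$ has any finite dimension, $F_k$ is an affine matrix-valued map, and $F_k,H_k,U_k$ are chosen in advance. By independence, $\mathbb E\theta_k=W_k(A)b$ for some linear method whenever $M=I$.

Both may be tuned to $n$, $\gamma$ and $\lambda$. We measure tabular accuracy and stability by

$$\epsilon_k=\sup_{\mathcal T_n}\big(\mathbb E\|\theta_k-\theta^*\|^2\big)^{1/2},\qquad\Gamma_k=\sup_{\mathcal C_n}\big(\mathbb E\|\theta_k-\theta^*\|^2\big)^{1/2}.$$

### 2.2 Reduction to one parameter

The line of Lemma 3 can be continued far beyond its tabular segment, inside $\mathcal C_n$, by changing one rare transition.

**Lemma 4.** *Let $\|A_0+I\|\le3$ and let $u,v,\theta^*$ be unit vectors. For $|t|<1$ there is a noiseless problem $\mathcal P_t$ with solution $\theta^*$, with $M=I$ and with matrix $A_0+tuv^T$. It belongs to $\mathcal C_n$ whenever this matrix is nonsingular. The density of one sample of $\mathcal P_t$ with respect to $\mathcal P_0$ is $1+t\zeta$, where $\mathbb E_0\zeta=0$ and $\mathbb E_0\zeta^2\le1/n$.*

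*Proof.* Episodes have two steps, and $\pi$ always plays action 0. The first state $i$ is uniform on $\{0,\dots,n\}$. There $\mu$ is uniform, and both actions have feature $\xi_i$. A state $i\ge1$ leads to its own second state. State 0 leads to one of two second states, labelled $\pm$, with probabilities $(1\pm t)/2$.

At a second state, $\mu$ plays action 0 with probability $\eta=1/400$. Action 0 has feature $\chi$ and action 1 has feature $f$. Put $X=A_0+I$, $\rho=\sqrt{n+1}$ and $h=\gamma(1-\lambda\eta)/2\ge1/3$. Choose

$$\xi_i=\frac{\rho}{\sqrt2}e_i,\quad\chi_i=\frac{\sqrt2\rho}{h}X^Te_i\quad(i\ge1),\qquad\xi_0=\frac\rho{\sqrt2}u,\quad\chi_\pm=\pm\frac{\sqrt2\rho}hv .$$

Averaging over an episode,

$$\mathbb E\xi\xi^T=\tfrac12(I+uu^T),\qquad\mathbb E\chi\chi^T=\tfrac2{h^2}(X^TX+vv^T)\preceq180I,\qquad h\,\mathbb E\xi\chi^T=X+tuv^T .$$

The matrix $B=(2I-\mathbb E\xi\xi^T-\eta\,\mathbb E\chi\chi^T)/(1-\eta)$ does not depend on $t$, and $0\preceq B\preceq2I$. Take $f_i=\rho B^{1/2}e_i$ and $f_\pm=0$. Each of the two steps has stationary mass $1/2$, so $M=I$. All squared feature norms are at most $162(n+1)\le400n$.

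A sample started at the second step has $\psi=-\phi_0$. A sample started at the first has $\psi=-\xi+\gamma(1-\lambda\mathbf 1_{a_1=0})\chi$. Hence $A+M=h\,\mathbb E\xi\chi^T$, as required.

Every sample visits exactly one second state. Let $\zeta=\pm1$ if that state is $\pm$, and $\zeta=0$ otherwise. Features and rewards do not depend on $t$, so the density is $1+t\zeta$, with $\mathbb E_0\zeta=0$ and $\mathbb E_0\zeta^2=1/(n+1)$. ∎

**Lemma 5.** *Let $t_1,t_*$ be as in Lemma 3, and let $C=2\cdot10^4$. Every polynomial $q$ with $q(t_*)=1$ satisfies*

$$\max_{[0,t_1]}|q|\cdot\Big(\max_{t\in\mathbb C,\ |t|\le C\sigma}|q(t)|\Big)^{\Lambda}\ge1 .$$

*Proof.* The map $J(z)=t_1(z+1)^2/(4z)$ sends the unit circle onto $[0,t_1]$. Choose $r>1$ with $J(r)=t_*$. Then $r\le4t_*/t_1\le44\Lambda\gamma^{-\ell}$, so

$$r^{1/\Lambda}\le(44\Lambda)^{1/\Lambda}\gamma^{-1/(1-\gamma)}\le176 .$$

On the circle $|z|=r^{1+1/\Lambda}$ we have $|J(z)|\le J(r^{1+1/\Lambda})\le r^{1/\Lambda}t_*\le C\sigma$. Apply Hadamard's three-circles theorem to $q\circ J$ at the radii $1<r<r^{1+1/\Lambda}$. The maximum on the middle circle is at least 1. The inner and outer maxima receive the exponents $1/(\Lambda+1)$ and $\Lambda/(\Lambda+1)$. ∎

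We now view the iterates as polynomials in a parameter of the problem, as Arjevani and Shamir [10] do for oblivious optimization methods. Take $A(t)$ from Lemma 3 and a unit vector $\theta^*\in\ker A(t_*)$. Define

$$q_k(t)=\theta^{*T}\big(I+W_k(A(t))A(t)\big)\theta^* .$$

This polynomial has degree at most $k$, and $q_k(t_*)=1$. On any noiseless problem with $M=I$, matrix $A(t)$ and solution $\theta^*$,

$$q_k(t)=\mathbb E\,\theta^{*T}(\theta^*-\theta_k).\tag{1}$$

In particular, $|q_k|\le\epsilon_k$ on $[0,t_1]$. By Lemma 2, the problems $\mathcal P_t$ of Lemma 4 are available for this line.

### 2.3 Lower bound with exact expectations

**Theorem 6.** *Every linear method satisfies the following.*

*(a) For every $k$, $\ \epsilon_k\Gamma_k^\Lambda\ge e^{-C\Lambda\sigma k}$.*

*(b) Suppose $\theta_k\to\theta^*$ on each problem of $\mathcal C_n$. Then for every $\kappa>C\Lambda\sigma$ there is a problem in $\mathcal T_n$ on which $e^{\kappa k}\|\theta_k-\theta^*\|$ is unbounded.*

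Part (b) assumes only convergence, with no rate and no bound on transients.

*Proof.* We use two classical inequalities for a real polynomial $q$ of degree at most $k$ [12].

- *Bernstein:* $|q(t)|\le(|t|+\sqrt{1+|t|^2})^k\max_{[-1,1]}|q|\le e^{k|t|}\max_{[-1,1]}|q|$ for all complex $t$.
- *Remez:* if $|q|\le1$ on a fraction $1-a$ of an interval, then $|q|\le T_k(\frac{1+a}{1-a})$ on the whole interval, where $T_k$ is the Chebyshev polynomial.

Bernstein's inequality and Lemma 5 give

$$1\le\max_{[0,t_1]}|q_k|\cdot\Big(e^{C\sigma k}\max_{[-1,1]}|q_k|\Big)^\Lambda.\tag{2}$$

We have $\mathcal P_t\in\mathcal C_n$ for all $t\in(-1,1)\setminus\{t_*\}$. By (1) and continuity, $|q_k|\le\Gamma_k$ on $[-1,1]$. This proves (a).

For (b), suppose a sequence of polynomials of degrees at most $k$ is bounded at almost every point of an interval. For every $a>0$, it is then uniformly bounded on a fraction $1-a$ of the interval. By Remez's inequality, its maxima on the interval are at most $e^{o(k)}$.

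This applies to $q_k$ on $[-1,1]$, by the convergence hypothesis. If the conclusion failed, it would also apply to $e^{\kappa k}q_k$ on $[0,t_1]$. Then (2) would give $1\le e^{(C\Lambda\sigma-\kappa)k+o(k)}$, which is false for large $k$. ∎

### 2.4 Lower bounds with samples

Sampling replaces $\sigma$ by $\sigma^2/n$. The mean of a linear recursion is the same on a tabular problem and on the noisier problem $\mathcal P_0$, and its variance must be controlled on the latter.

**Theorem 7.** *Every linear recursion on independent samples satisfies the following.*

*(a) For every $T$, $\ \epsilon_T\Gamma_T^\Lambda\ge\exp\big(-C^2\Lambda\sigma^2T/(2n)\big)$.*

*(b) Take any problem with $n$ features and bounded rewards such that $M=I$, $\|A+I\|\le3$, $A$ is nonsingular and $b\ne0$. With $\theta^*=-A^{-1}b$,*

$$\frac{\langle\mathbb E\theta_T,\theta^*\rangle}{\|\theta^*\|^2}\le\Gamma_T\sqrt{\exp\Big(\frac{T\|b\|^2}{n\|\theta^*\|^2}\Big)-1}.$$

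*In (b), $n$ need not be a power of two and the problem need not be noiseless.*

*Proof.* (a) Let $Y=\theta^{*T}(\theta^*-\theta_T)$ and $Z_t=\prod_{k\le T}(1+t\zeta_k)$. By (1) and Lemma 4, $q_T(t)=\mathbb E_0[YZ_t]$ for $t\in(-1,1)$. Both sides are polynomials, so the identity holds for all complex $t$.

Since $\mathcal P_0\in\mathcal C_n$, we have $\mathbb E_0Y^2\le\Gamma_T^2$. Also $\mathbb E_0|Z_t|^2\le(1+|t|^2/n)^T$. Cauchy–Schwarz gives $|q_T(t)|\le\Gamma_Te^{T|t|^2/(2n)}$, and Lemma 5 finishes the proof.

(b) Put $v=\theta^*/\|\theta^*\|$, $u=b/\|b\|$ and $s=\|b\|/\|\theta^*\|$, so that $(A+suv^T)v=0$. Define $q_T$, $Y$ and $Z_t$ for the line $A+tuv^T$ and the solution $v$. Then $q_T(s)=1$, and the left side of the claim equals

$$q_T(s)-q_T(0)=\mathbb E_0[Y(Z_s-1)]\le\Gamma_T\sqrt{\mathbb E_0Z_s^2-1}.$$

This last step is the Hammersley–Chapman–Robbins argument. Conclude with $\mathbb E_0Z_s^2\le e^{Ts^2/n}$. ∎

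**Note:** Part (b) applies to every gridworld explored uniformly with four actions, with the tabular features $\Phi=D^{-1/2}$. Lemma 2 and its proof give $\|A+I\|\le3$ and $\|b\|\le2\|r\|_d$, while $\|\theta^*\|=\|Q^\pi\|_d$. Halving the initial error therefore requires

$$T\ge\frac n4\cdot\frac{\|Q^\pi\|_d^2}{\|r\|_d^2}\,\log\Big(1+\frac1{4\Gamma_T^2}\Big).$$

So a rare reward that gives value to many states slows down every linear recursion with bounded $\Gamma_T$.

### 2.5 Lower bound with eligibility traces

Theorem 7 does not cover traces along one trajectory, or extra-gradient steps that reuse a sample. For these we prove a weaker bound under a broader stability requirement.

An **online method of degree $p\ge1$** reads the stream $(\phi_k,\pi_k,\bar\phi_{k+1},r_k)$ of one stationary trajectory, with $\pi_k$ set to 0 at the start of the stream and of each episode. It computes $z_k=F_kz_{k-1}+r_kh_k$ from $z_0=0$, and outputs a fixed linear function of $z_k$. Here $F_k$ and $h_k$ are polynomials in $\bar\phi_{k+1}$ of degrees at most $p$ and $p-1$. Their coefficients are arbitrary functions of $(\phi_j,\pi_j)_{j\le k}$.

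This allows traces and count-based step sizes. Algorithm 1 of [1] has degree 1, and its same-sample extra-gradient version has degree 2.

**Theorem 8.** *Let $n=2^\ell$ with $n^\nu\ge\sqrt2$. Suppose an online method of degree $p$ has root-mean-square error at most $\Gamma$ at time $T$ on all noiseless problems with $M=I$, $\|\phi\|^2\le n$ and $\|\theta^*\|=1$, including those with actions that $\mu$ never takes. If its root-mean-square error on $\mathcal T_n$ at time $T$ is at most $1/2$, then*

$$T\ge\frac{n^{1+\nu}}{22\,p\,\Gamma}.$$

*Proof.* Take the shift register without jumps. Let the transition from $o$ pay a reward $c>0$, end the episode and restart at the zero state. All other rewards are zero. Then $Q^\pi=c\gamma^j$ on pairs at distance $j\le\ell$ from $o$. Normalizing to $\|\theta^*\|=1$ gives a problem in $\mathcal T_n$ with $c\le\gamma^{-\ell}$.

For $|t|\le1$, replace termination by a move to a copy of the zero state, with the same features, behavior and transitions. At the copy, $\pi$ plays only a third action, which $\mu$ never takes and whose feature is $t\sqrt n\,\theta^*$. Keep the problem noiseless with solution $\theta^*$.

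The stream changes only when leaving $o$ or its copy. There $\bar\phi_{k+1}=t\sqrt n\theta^*$ and $r_k=c-\gamma t\sqrt n$. At $t=0$ the stream is the tabular one. At $t_0=c/(\gamma\sqrt n)\le\sqrt2n^{-\nu}\le1$, all observed rewards vanish, so $\theta_T=0$.

Let $N$ count the changed steps, so that $\mathbb EN=T/n$. The event $N\le2T/n$ does not depend on $t$ and has probability at least $1/2$. Let $q(t)$ be the conditional mean of $\theta^{*T}(\theta^*-\theta_T)$ on this event. It is a polynomial of degree at most $2pT/n$, with

$$q(t_0)=1,\qquad|q(0)|\le1/\sqrt2,\qquad\max_{[-1,1]}|q|\le\sqrt2\,\Gamma .$$

Integrate Bernstein's derivative inequality $|q'(t)|\le\deg q\cdot\max_{[-1,1]}|q|/\sqrt{1-t^2}$ [12] over $[0,t_0]$. This gives

$$1-\frac1{\sqrt2}\le\frac{2pT}n\sqrt2\,\Gamma\arcsin t_0\le\frac{6.3\,p\,\Gamma\,T}{n^{1+\nu}}.\qquad∎$$

On this tabular problem, online TB(0) with step $1/n$ is exact after covering all pairs $\ell+1$ times in succession. The word is refreshed every $\ell$ steps, so this takes $O(n\log^3n)$ steps on average.

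## 3 Damped Gradient Tree Backup

### 3.1 Derivation of algorithm

Following [5], the algorithm of [1] is gradient descent-ascent on a saddle-point form of the projected Bellman error. We multiply its dual penalty by the number $\beta<1$ of Lemma 2:

$$\min_\theta\max_\omega\ \langle A\theta+b,\omega\rangle-\frac\beta2\|\omega\|_M^2 .$$

The saddle point is still $(\theta^*,0)$. For $M=I$ and $z=(\theta-\theta^*,\omega)$, the mean dynamics are

$$\dot z=Lz,\qquad L=\begin{pmatrix}0&-A^T\\A&-\beta I\end{pmatrix}.$$

Each singular value $\varsigma$ of $A$ contributes the roots of $s^2+\beta s+\varsigma^2$ as eigenvalues. With the original choice $\beta=1$, the slower root decays at rate at most $2\varsigma^2$. With $\beta\le\varsigma$, both decay at rate $\beta/2$.

This is Polyak's choice of friction [13]. It amounts to rescaling the primal and dual step sizes, whose ratio is also tuned in [3]. What is new is the comparison with Theorems 6 and 7.

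**Algorithm 1** Damped Gradient Tree Backup

```
procedure (target policy π, behavior policy μ, step α, damping β)
    θ = 0, ω = 0
    for k = 1 ... T do
        Draw an independent sample (Â, b̂, M̂)
        (θ, ω) ← (θ − α Âᵀω,  ω + α (Âθ + b̂ − β M̂ω))
```

Its exact extra-gradient version [14] is $z\leftarrow z+\alpha L(z+\alpha Lz)$. It uses four products with $A$ or $A^T$ per iteration.

### 3.2 Convergence analysis

**Theorem 9.** *Let $\lambda<1$, $K=21/(1-\lambda)$ and $G^2=400K^2n$.*

*(a) The exact extra-gradient version with $\alpha=1/(2K)$ converges on every problem of $\mathcal C_n$, and its error never exceeds 1. On $\mathcal T_n$, its error after $j$ iterations is at most $\sqrt2\,e^{-\beta j/(8K)}$.*

*(b) Algorithm 1 with $\alpha=\beta/(18G^2)$ satisfies $\epsilon_T^2\le2e^{-\alpha\beta T/2}$ and $\Gamma_T^2\le e^{\alpha\beta T/6}$.*

*Proof.* **Moments on $\mathcal C_n$.** Let $v$ be a unit vector. Stationarity, Jensen's inequality and $\pi\le400\mu$ give $\|\Delta_j^Tv\|_{L^2}\le20+1$. Since $w_j\le\lambda^j$, we obtain $\mathbb E\psi\psi^T\preceq K^2I$, and hence $\|A\|\le K$.

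Also $\|\phi_0\|\le20\sqrt n$ and $\|\psi\|\le2K\sqrt n$. So $\mathbb E\hat A^T\hat A$, $\mathbb E\hat A\hat A^T$ and $\mathbb E\hat M^2$ are all at most $G^2I$. The sampled version $\hat L$ of $L$ therefore satisfies

$$\mathbb E\|\hat Lz\|^2\le3G^2\|z\|^2.\tag{3}$$

**A Lyapunov function on $\mathcal T_n$.** For $z=(\tilde\theta,\omega)$, set

$$V(z)=\|z\|^2-\beta\,\tilde\theta^TA^{-1}\omega .$$

Lemma 2 gives $\frac12\|z\|^2\le V\le\frac32\|z\|^2$, and $V=1$ at the start. Along $\dot z=Lz$,

$$\dot V=-2\beta\|\omega\|^2-\beta\big(\|\tilde\theta\|^2-\|\omega\|^2-\beta\tilde\theta^TA^{-1}\omega\big)=-\beta V.\tag{4}$$

**Part (a).** Let $\bar z=z+\alpha Lz$. Then

$$\|z+\alpha L\bar z\|^2=\|z\|^2+2\alpha\langle L\bar z,\bar z\rangle+\alpha^2\|L(\bar z-z)\|^2-\alpha^2\|Lz\|^2 .$$

Since $\langle L\bar z,\bar z\rangle\le0$, this is at most $\|z\|^2-\alpha^2(1-\alpha^2\|L\|^2)\|Lz\|^2$. We have $\alpha\|L\|<1$, and $L$ is nonsingular. The iteration is therefore a strict contraction on each problem of $\mathcal C_n$.

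On $\mathcal T_n$, identity (4) says that $L+\frac\beta2I$ is skew-adjoint for the inner product defined by $V$. So $\alpha L$ is normal for that inner product. Its eigenvalues $s$ satisfy $|s|\le1$ and $\operatorname{Re}s=-a$, where $a=\alpha\beta/2\le1/4$. For these,

$$|1+s+s^2|^2=1-2a+4a^2-|s|^2(1+2a-|s|^2)\le1-a .$$

Each iteration thus multiplies $V$ by at most $1-a$, which gives the stated rate.

**Part (b).** On a noiseless problem, the update is $z\leftarrow z+\alpha\hat Lz$. By (3) and $\langle Lz,z\rangle\le0$, it multiplies $\mathbb E\|z\|^2$ by at most $1+3\alpha^2G^2=1+\alpha\beta/6$. On $\mathcal T_n$, (3) and (4) give

$$\mathbb EV(z+\alpha\hat Lz)\le(1-\alpha\beta+9\alpha^2G^2)V(z)=(1-\alpha\beta/2)V(z).\qquad∎$$

**Corollary 10.** *Let $\lambda<1$ and $n=2^\ell\ge4$. Up to constants depending only on $\lambda$ and on a positive lower bound for $\gamma\sqrt2-1$:*

1. *Among linear methods that converge on $\mathcal C_n$, the best exponential rate valid throughout $\mathcal T_n$ lies between $\sigma$ and $\Lambda\sigma$.*
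2. *The least $T$ for which a linear recursion on independent samples has $\epsilon_T\le1/4$ and $\Gamma_T\le2$ is of order $n/\sigma^2=n^{1+2\nu}/(1-\gamma)^2$.*

*Proof.* Item 1 combines Theorems 6(b) and 9(a). For the upper bound in item 2, take $T=\lceil7/(\alpha\beta)\rceil$ in Theorem 9(b).

For the lower bound, apply Theorem 7(b) to the tabular problem with matrix $A_0$ and a unit solution $\theta^*\in\ker A(t_*)$. There $\|b\|\le t_*\le100\sigma$ and $\langle\mathbb E\theta_T,\theta^*\rangle\ge3/4$. Hence $T\ge n\log(1+9/64)/(100\sigma)^2$. This lower bound also holds for $\lambda=1$. ∎

For fixed $\lambda<1$ and $1/(1-\gamma)\ge\log_2n\ge4$, both statements are tight:

| On $\mathcal T_n$ | Tree Backup | Best linear correction, in the sense of Corollary 10 |
|---|---|---|
| Exponential rate with exact expectations | at least $1-\gamma$ | $\Theta\big((1-\gamma)/\sqrt n\big)$ |
| Independent samples for error $1/4$ | $O\big(n\log n/(1-\gamma)\big)$ | $\Theta\big(n^2/(1-\gamma)^2\big)$ |

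**Note:** The threshold $1/\sqrt2$ is sharp for $\mathcal T_n$. For $\gamma<1/\sqrt2$, the series in Lemma 2 gives $\|A^{-1}\|\le2/(1-\gamma\sqrt2)$. Theorem 9 then holds with $\beta=(1-\gamma\sqrt2)/2$, which does not depend on $n$.

**Note:** Linearity cannot be dropped. Run exact Tree Backup beside the method of Theorem 9(a), and output whichever iterate has the smaller residual $\|A\theta+b\|$. Its error is at most $\|A\|\|A^{-1}\|$ times the smaller of the two errors. It therefore converges on $\mathcal C_n$ and has error at most $4\sqrt n\gamma^k/\beta$ on $\mathcal T_n$. With samples, projecting the output of Tree Backup onto the unit ball gives $\Gamma_T\le2$ at no tabular cost, although this does not ensure convergence on $\mathcal C_n$.

## 4 Future work

Three gaps remain. The exact rates differ by the factor $\Lambda\le\log_2n$ when the horizon is short. For online methods we prove only order $n^{1+\nu}$, against $n^{1+2\nu}$ for linear recursions on independent samples. Theorem 9 needs $\lambda<1$, and its sampled part needs noiseless rewards.

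The last note suggests that a fast correction should react to the behavior of its own iterates. Finding such a rule for one noisy trajectory, with memory linear in the number of features, is a natural next step.

[1] A. Touati (2017). Analysis of Tree backup algorithm: Tabular case, Linear Function approximation and gradient correction.

[2] D. Precup, R. S. Sutton and S. Singh (2000). Eligibility traces for off-policy policy evaluation. *ICML*.

[3] A. Touati, P.-L. Bacon, D. Precup and P. Vincent (2018). Convergent Tree Backup and Retrace with function approximation. *ICML*. arXiv:1705.09322.

[4] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.

[5] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik (2015). Finite-sample analysis of proximal gradient TD algorithms. *UAI*.

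[6] L. Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.

[7] R. Schoknecht and A. Merke (2003). TD(0) converges provably faster than the residual gradient algorithm. *ICML*.

[8] A. Sharifnassab and R. S. Sutton (2023). Toward efficient gradient-based value estimation. *ICML*. arXiv:2301.13757.

[9] M. Dereziński, E. N. Epperly and R. A. Meyer (2026). The matrix-vector complexity of Ax = b. arXiv:2602.04842.

[10] Y. Arjevani and O. Shamir (2016). Dimension-free iteration complexity of finite sum optimization problems. *NIPS*.

[11] L. N. Trefethen and M. Embree (2005). *Spectra and Pseudospectra*. Princeton University Press.

[12] P. Borwein and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

[13] B. T. Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4(5):1–17.

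[14] G. M. Korpelevich (1976). The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12:747–756.
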